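# Exact Minimax Regret of Bayesian Optimization for Finding Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

A *Nash equilibrium* (NE) of a game with unknown utilities can be learned from noisy samples by *Bayesian optimization* (BO). Tay et al. (2023) bounded the cumulative Nash regret of this task by $\mathcal O(\gamma_T\sqrt T)$, where $\gamma_T$ is the maximum information gain. This paper determines the optimal regret, up to constant factors, for the two standard kernels. For the squared exponential kernel, with at least two agents and joint dimension $d\ge3$, it is

$$\Theta\Big(\sqrt{T\,(\log T/\log\log T)^d\,\log\log\log T}\Big).$$

For the Matérn kernel of any smoothness $\nu$, it is $\Theta(T^{(\nu+d)/(2\nu+d)})$. The latter upper bound comes from a guarantee for arbitrary kernels that is never of larger order than the earlier one. It equals $\mathcal O(\sqrt{T\gamma_T})$, with no logarithmic factor, for every kernel on a cube whose spectral density is radially nonincreasing.

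## 1 INTRODUCTION

A *Nash equilibrium* (NE) is a joint strategy from which no agent gains by deviating alone. When utilities can only be measured through costly simulations or deployments, the main expense of finding one is the number of samples. *Bayesian optimization* (BO) reduces this expense by exploiting the smoothness of the utilities (Al-Dujaili et al., 2018; Picheny et al., 2019).

Tay et al. (2023) have given this approach a regret guarantee. Their Theorem 1 bounds the cumulative pure Nash regret of the profiles reported by their algorithm, UCB-PNE, by $\mathcal O(\beta_T\sqrt{T\gamma_T})$, where $\beta_T$ has order $\sqrt{\gamma_T}$. One can do better by sampling a fixed design, estimating all utilities uniformly, and solving the estimated game. This carries the rates of experimental design in single-agent BO (Camilleri et al., 2021; Ma and Scarlett, 2026) over to games, but pays for a union bound over the domain. With $D_T:=(\log T/\log\log T)^d$, the rates compare as follows.

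| | Squared exponential | Matérn-$\nu$ |
|---|---|---|
| Tay et al. (2023) | $\sqrt T\,D_T\log T$ | $T^{(2\nu+3d)/(4\nu+2d)}$ |
| Experimental design | $\sqrt{TD_T\log T}$ | $T^{(\nu+d)/(2\nu+d)}\sqrt{\log T}$ |
| Our upper bound | $\sqrt{TD_T\log\log\log T}$ | $T^{(\nu+d)/(2\nu+d)}$ |
| Our lower bound | matches for $d\ge3$ | matches |

We make three contributions:

- We give an algorithm for pure NE that verifies best responses selectively and attains the squared exponential rate above (Sec. 4.1);
- We prove that this rate, including the triple logarithm, is optimal (Sec. 4.2);
- For arbitrary kernels, we replace the information gain inside $\beta_T$ by a local dimension, which is bounded for the usual isotropic kernels. This settles the Matérn rate and extends to mixed NE (Sec. 5).

## 2 RELATED WORK

After Tay et al. (2023), Han et al. (2024) have studied NE learning under Gaussian process priors, and Zhang et al. (2025) have considered samples of multiple fidelities. For a single agent, fixed designs have been analyzed by Vakili et al. (2021) and Camilleri et al. (2021), and lower bounds have been proved by Scarlett et al. (2017) and Iwazaki (2026). The closest work is that of Ma and Scarlett (2026). They place the single-agent squared exponential regret between $\sqrt{TD_T}$ and $\sqrt{TD_T\log T}$, and obtain the exact Matérn rate for $\nu<2$, leaving a factor $\sqrt{\log T}$ for $\nu\ge2$. Adaptive sampling is known to save union bounds in best-arm identification (Even-Dar et al., 2006; Maiti et al., 2026). A game is different because a profile that is ruled out as an equilibrium still matters as a deviation from other profiles.

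Several of our tools are borrowed. Algo. 1 samples constraints at random, as in Haussler and Welzl (1987) and Clarkson (1995), and uses the classical greedy set cover. Our lower bound uses the reduction of Feige et al. (1994) from noisy queries to a nonadaptive phase followed by exact queries. Algo. 2 combines the comparison of estimators of Lepski (1991) with repeated screening (Haupt et al., 2011). Its analysis uses an exchange argument (Fedorov, 1972) and a leave-one-out argument (Mourtada and Rosasco, 2022).

## 3 BAYESIAN OPTIMIZATION (BO) AND GAUSSIAN PROCESSES (GP)

Let $k$ be a continuous kernel on a compact set $\mathcal X\subset\mathbb R^d$ with $k(\mathbf x,\mathbf x)\le1$. Let $\mathcal H$ be its *reproducing kernel Hilbert space* (RKHS), with norm $\|\cdot\|$ and features $\phi(\mathbf x):=k(\mathbf x,\cdot)$. For a finite multiset $S$ of decisions, let $\mathbf K_S$ be its kernel matrix and define

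$$V_{S,s}:=sI+\sum_{\mathbf z\in S}\phi(\mathbf z)\otimes\phi(\mathbf z),\qquad\|v\|_{S,s}^2:=\langle v,V_{S,s}^{-1}v\rangle .$$

Given observations $y_{\mathbf z}$, the *Gaussian process* (GP) posterior mean with regularizer $s$ is $V_{S,s}^{-1}\sum_{\mathbf z}y_{\mathbf z}\phi(\mathbf z)$. The *maximum information gain* is $\gamma_m:=\max_{|S|=m}\frac12\log\det(I+\mathbf K_S)$. Scaling $\mathbf K_S$ by the inverse noise variance changes it by at most a constant factor.

On $[-1,1]^d$, the *squared exponential* (SE) kernel $\exp(-\|\mathbf x-\mathbf x'\|_2^2/(2\ell^2))$ has $\gamma_T=\Theta(D_T\log T)$, and the Matérn-$\nu$ kernel has $\gamma_T=\Theta(T^{d/(2\nu+d)})$ (Janz et al., 2026). On this cube, we also define

$$E_q:=\sup_{\|u\|\le1}\ \inf_P\|u-P\|_\infty ,$$

where $P$ ranges over polynomials of degree at most $q$ in each variable.

## 4 PURE NASH EQUILIBRIA (NE)

We use the setting of Tay et al. (2023). There are $n\ge2$ agents. Agent $i$ has a compact strategy set $\mathcal X_i\subset\mathbb R^{d_i}$, $d_i\ge1$, and an unknown utility $u_i\in\mathcal H$ on $\mathcal X=\prod_i\mathcal X_i$ with $\|u_i\|\le B$. The *gap* of a profile and the smallest gap are

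$$g(\mathbf x):=\max_i\max_{\mathbf x_i'\in\mathcal X_i}\big(u_i(\mathbf x_i',\mathbf x_{-i})-u_i(\mathbf x)\big),\qquad\epsilon_*:=\min_{\mathbf x}g(\mathbf x).$$

In iteration $t$, the learner samples one profile and observes every utility there with independent $\mathcal N(0,\sigma^2)$ noise. It also reports a profile $\mathbf x_t$. The *cumulative pure Nash regret* is

$$R_T:=\sum_{t=1}^T\big(g(\mathbf x_t)-\epsilon_*\big).$$

Fix $\delta\in(0,1/2]$. The *minimax regret* $R_T^*$ is the infimum of all $r$ for which some learner has $\mathbb P(R_T\le r)\ge1-\delta$ in every such game. Asymptotic notation treats $k,d,n,\delta$ and $B,\sigma>0$ as fixed.

Our algorithms are described as single *runs* that take at most $4m$ samples and return a profile. In the *doubling schedule*, the learner performs runs with $m=m_0,2m_0,4m_0,\dots$, gives each $4m$ iterations and failure probability $\delta m/T$, and always reports the latest output.

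### 4.1 Finding Pure NE with a Minimax-optimal BO Algorithm

Let $\mathcal X=[-1,1]^d$. In this subsection and its proofs, constants depend only on $d$. Fix $q\ge3$ and $m\ge m_0:=(4q)^d$, and set $a:=\sigma\sqrt{q^d/m}$. We start from a classical polynomial fit.

**Lemma 1** *From at most $m$ samples at fixed profiles, one can compute polynomials $\hat u_i$ of degree less than $2q$ in each variable with the following properties. The bias of $\hat u_i$ is uniformly at most $CBE_q$. Its noise $W_i:=\hat u_i-\mathbb E\hat u_i$ is a Gaussian polynomial with pointwise standard deviation at most $Ca$. With probability at least $1-\delta/10$, $\max_i\|W_i\|_\infty\le Ca\sqrt{\log(2q/\delta)}$.*

Solving the fitted game costs a factor $\sqrt{\log q}$, which we will reduce to $\sqrt{\log\log q}$. For large constants $C_1,C_2$, let

$$L:=\lceil C_1\log(2q)/\delta\rceil,\qquad\varepsilon:=C_2\big(BE_q+a\sqrt{\log L}\big).$$

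Compute one fit $(\hat u_i)$, called the *pilot*, and let $\hat\epsilon_*$ be the smallest gap of its game. Partition each axis at the points $\cos(\pi j/(qL))$. This partitions $\mathcal X$ into $(qL)^d$ boxes. Let $P(\mathbf x)$ be the box containing $\mathbf x$, choose a point $\mathbf x_P$ in each box $P$, and put $r_{i,P}:=(u_i-\hat u_i)(\mathbf x_P)/\varepsilon$.

A *test* is a tuple $b=(i,P,\pm,h)$ with an integer $|h|\le2L$. Its unknown *value* is $v_b:=\pm r_{i,P}-h$. To *probe* a test is to estimate $v_b$ by averaging $\lfloor Lm/q^d\rfloor$ samples at $\mathbf x_P$. The result is stored for reuse.

Take a profile $\mathbf x$, integers $h_1,\dots,h_n\in[-2L,2L]$, and a *score* $\tau\in\hat\epsilon_*+\varepsilon\{-4L,\dots,4L\}$. Their *certificate* consists of the tests $(i,P(\mathbf x),-,h_i)$ and all tests $(i,P,+,h)$ for which

$$\exists\,\mathbf x'\in P:\quad\mathbf x'_{-i}=\mathbf x_{-i}\ \text{ and }\ \hat u_i(\mathbf x')-\hat u_i(\mathbf x)+\varepsilon(h+h_i)>\tau. \tag{1}$$

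Among certificates with the same tests and score, we keep only one, together with its profile.

**Lemma 2** *There are at most $(qL)^C$ certificates. With probability at least $1-\delta/10$ over the pilot, the following hold:*

*(a) Some certificate has score at most $\epsilon_*+4\varepsilon$ and all its values at most $0$.*

*(b) If a certificate with score $\tau$ has all its values at most $6$, its profile has gap at most $\tau+16\varepsilon$.*

Algo. 1 searches for a good certificate. *Rejecting* a test deletes all certificates that contain it.

**Algorithm 1** CERT-PNE (one run)

1. Compute the pilot. If $q<L^{d+3}$, return a minimizer of its gap.
2. Probe each test independently with probability $\rho:=L^{-(d+5)}$. Reject those whose probe exceeds $1$.
3. Form groups $I_1,I_2,\dots$ greedily: take a remaining certificate with the most ungrouped tests, and let these tests be the next group. Stop when all tests of the remaining certificates are grouped.
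4. Estimate every $v_b$ from a second, independent fit, and *flag* the grouped tests whose estimate exceeds $3$. Reject a flagged test outright if its group has size at most $w:=L^{2d+11}$. Otherwise, probe it and reject it if the probe exceeds $1$.
5. Take a remaining certificate of least score and probe its tests in decreasing order of group index. At the first probe exceeding $5$, reject that test and repeat this step. If there is no such probe, return the certificate's profile.

The run returns an arbitrary profile if no certificate remains or if it needs more than $q^d/L$ probes. It therefore takes at most $3m$ samples.

**Theorem 1** *For every kernel on $[-1,1]^d$ and every $q\ge3$, with probability at least $1-\delta$, CERT-PNE under the doubling schedule satisfies*

$$R_T\le C\Big(Bq^d+BTE_q+\sigma\sqrt{Tq^d\big(\log\log q+\log(1/\delta)\big)}\Big).$$

*For the SE kernel, $q=\lceil2\log T/\log\log T\rceil$ gives $R_T=\mathcal O(\sqrt{TD_T\log\log\log T})$.*

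The proof rests on two facts. After Step 2, every group has only polylogarithmically many violated tests. By the greedy order, finding a violation in a group costs at most the size of that group. So the second fit can afford to miss each violation with inverse polylogarithmic probability.

### 4.2 A Matching Lower Bound

The obstruction is the following search problem. There are $K$ bits and $N$ *clauses*, each a set of $\Lambda$ bits. Two clauses share at most one bit, and each bit lies in at most $\Delta:=\lceil2^\Lambda/\Lambda^2\rceil$ clauses. A *hole* is a clause whose bits are all zero.

Draw a uniform clause $c^*$, set its bits to zero, and let the other bits $\omega_j$ be independent and fair. A searcher is given the list $\mathcal B$ of all holes other than $c^*$, and independent signals $Y_j\sim\mathcal N(\omega_j\sqrt{\log\Lambda},1)$. It may then read $\alpha K$ bits adaptively, where $\alpha:=10^{-6}$.

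**Lemma 3** *If $K\ge2^\Lambda$, $K\Delta\le2N\Lambda$, and $\Lambda$ is sufficiently large, every searcher identifies $c^*$ with probability at most $1/10$.*

We embed this problem in a game with $K=\Theta(q^d)$ and $\Lambda=\Theta(\log q)$. Bits become deviations of one agent, and clauses become strategies of the other agents.

**Theorem 2** *For the SE kernel on $[-1,1]^d$, any $d\ge3$, and any division of the coordinates among $n\ge2$ agents,*

$$R_T^*=\Theta\big(\sqrt{TD_T\log\log\log T}\big).$$

## 5 GENERAL KERNELS AND MIXED NASH EQUILIBRIA (NE)

We return to an arbitrary kernel and compact domain. Given finite subsets of the strategy sets, the *cumulative mixed Nash regret* $R_T^\triangle$ is the sum of the gaps of the reported mixed profiles in the resulting finite game. Uniform estimates of the utilities control both $R_T$ and $R_T^\triangle$.

### 5.1 Finding Pure and Mixed NE by Adaptive Uniform Estimation

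Let $s_j:=2^{2^j}$ for $j\ge0$. A single design serves all of these regularizers.

**Lemma 4** *There is an absolute constant $C_0\ge1$ such that, for every $m$, some multiset $S$ of size $m$ satisfies*

$$\|\phi(\mathbf x)\|_{S,s_j}^2\le\frac{C_0(1+\gamma_m)}{4m\,2^j}\qquad\text{for all }\mathbf x\in\mathcal X,\ j\ge0 .$$

Fix this $S$. Let $G\ge C_0(1+\gamma_m)$ and $p\ge1$, and from now on put $a:=\sqrt{G/m}$. We call $(G,p)$ *admissible* for $m$ if there are

- a map $\psi:\mathcal X\to\mathcal H$ with $\sup_{\mathbf x}\|\psi(\mathbf x)-\phi(\mathbf x)\|\le a$, and
- a partition of $\mathcal X$ into at most $G$ *pieces* $P$, such that for every $r\ge2$, each $\psi(P)$ contains an $(a/r)$-net in $\|\cdot\|_{S,2}$ of at most $r^p$ points.

Thus $p$ is a local dimension.

**Proposition 1** *The following pairs are admissible:*

*(a) For every kernel, $G=C_0(1+\gamma_m)$ and $p=1+4\gamma_m$.*

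*(b) For finite $\mathcal X$, any integer $G\ge C_0(1+\gamma_m)$ and $p=1+\log_2\lceil|\mathcal X|/G\rceil$.*

*(c) For a stationary kernel on $[-1,1]^d$ whose spectral density is radial and nonincreasing, some $G\le C_d(1+\gamma_m)$ and $p\le C_d$, where $C_d$ depends only on $d$.*

Set $\iota:=20(p+\log_2(n/\delta))$ and $\varepsilon:=(10B+C_3\sigma\sqrt\iota)\,a$ for a large absolute constant $C_3$. Let $J\ge0$ be the least integer with $s_J^\iota\ge G$. Choose sets $Z_j(P)\subset P$ of size at most $s_j^p$ that give the nets for $r=s_j$, and let $\mathbf z_j(\mathbf x)$ be the net point assigned to $\mathbf x$.

**Algorithm 2** REFINE-NE (one run)

1. If $G\ge m$, estimate all utilities by zero and go to Step 5.
2. Sample at $S$. For each $1\le j\le J$, take $\lceil m2^{-j}\rceil$ further independent samples, each at a uniform point of $Z_j(P)$ for a uniform piece $P$.
3. For each agent and $0\le j\le J$, let $\hat\theta_j$ be the GP posterior mean from all these samples with regularizer $s_j$, and put $\mu_j(\mathbf x):=\langle\hat\theta_j,\psi(\mathbf x)\rangle$.
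4. For each agent and piece $P$, find the largest level $j$ with $\sup_P|\mu_j-\mu_J|>2\varepsilon$. If there is none, use $\mu_J$ on $P$. Otherwise, repeat the following, starting from that level:
   - Average $\lceil2^j/a^2\rceil$ fresh samples at each $\mathbf z\in Z_j(P)$ to get $\bar y(\mathbf z)$, and put $\tilde\mu_j(\mathbf x):=\bar y(\mathbf z_j(\mathbf x))+\mu_0(\mathbf x)-\mu_0(\mathbf z_j(\mathbf x))$.
   - If $\sup_P|\tilde\mu_j-\mu_J|\le2\varepsilon$, stop and use $\mu_J$. Failing that, stop and use $\tilde\mu_J$ if $j=J$, and increase $j$ by one if $j<J$.
5. Return an $\varepsilon$-minimizer of the gap of the estimated game (defined with suprema), or a mixed NE of the estimated finite game.

The run is aborted if Step 4 needs more than $m$ samples.

**Theorem 3** *Suppose every $m\le T$ has an admissible pair bounded componentwise by $(G,p)$. With probability at least $1-\delta$, REFINE-NE under the doubling schedule with $m_0=1$ satisfies, for an absolute constant $C$,*

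$$R_T,\ R_T^\triangle\ \le\ C\Big(B+\sigma\sqrt{p+\log(n/\delta)}\Big)\sqrt{TG}.$$

The idea is that the heavily regularized estimate $\mu_J$ has small noise everywhere, while the RKHS constraint lets it have large bias on only a few pieces. Step 4 finds and repairs those pieces.

Proposition 1(a) recovers the order of the pure and mixed regret bounds of Tay et al. (2023) for every kernel. Part (b) applies to their mixed setting, where samples are confined to the finite game. Part (c) replaces $\beta_T$ by a constant for the Matérn, SE, rational quadratic, and $\gamma$-exponential kernels, all of which are scale mixtures of Gaussians.

**Theorem 4** *For the Matérn-$\nu$ kernel on $[-1,1]^d$, any $\nu>0$, and any $n\ge2$,*

$$R_T^*=\Theta\big(T^{(\nu+d)/(2\nu+d)}\big).$$

## 6 CONCLUSION

This paper identifies the minimax pure Nash regret for Matérn games, and for SE games of joint dimension at least three. For two agents with scalar strategies, Theorem 1 applies but our SE lower bound does not, and the exact rate remains open. The results concern sample efficiency only: the constants are large, and we have not addressed computation or run experiments. Practical versions of the algorithms are left for future work.

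# Supplementary Materials

## A PROOFS

We use two standard facts throughout. Changing every utility uniformly by at most $e$ changes every gap by at most $2e$. Also, a trigonometric polynomial $f$ of degree at most $Q$ satisfies Bernstein's inequality $\|f'\|_\infty\le Q\|f\|_\infty$.

### A.1 Proof of Lemma 1

Let $F_q(\theta):=\sum_{|j|<q}(1-|j|/q)e^{\mathrm ij\theta}\in[0,q]$ be the Fejér kernel. The de la Vallée Poussin kernel $v:=2F_{2q}-F_q$ has Fourier coefficients $1$ for $|j|\le q$ and $0$ for $|j|\ge2q$. With $\theta_l:=\pi l/(2q)$ for $0\le l<4q$, define polynomials

$$w_l(\cos\theta):=\frac{v(\theta-\theta_l)+v(\theta+\theta_l)}{8q}.$$

Averaging over the $\theta_l$ integrates trigonometric polynomials of degree less than $4q$ exactly. Hence $u\mapsto\sum_lu(\cos\theta_l)w_l$ reproduces polynomials of degree at most $q$, and $\sum_l|w_l|\le3$.

Take tensor products, and apply the resulting operator to averages of $\lfloor m/(4q)^d\rfloor$ samples at each node. The operator has norm at most $3^d$, so the bias is at most $(1+3^d)BE_q$. Each average has standard deviation at most $Ca$. The noise bounds follow from the operator norm and a union bound over the nodes and the $n\le d$ agents. ∎

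### A.2 Proof of Lemma 2

**Counting.** We use Collins' cylindrical decomposition (Basu et al., 2006, Ch. 11): for $s$ polynomials of degree at most $r$ in a fixed number of variables, there is a cylindrical decomposition into at most $(2sr)^C$ cells, on each of which all the polynomials have constant sign.

Fix $\tau,h_1,\dots,h_n$. The box memberships and the conditions in (1) involve $\mathcal O(qL)$ polynomials of degree $\mathcal O(q)$ in $(\mathbf x,\mathbf x')\in\mathbb R^{2d}$. Order the variables with $\mathbf x$ first. By cylindricity, the set of sign vectors attained as $\mathbf x'$ varies is constant on each induced cell of $\mathbb R^d$, and so is the certificate. Summing over $\tau,h_1,\dots,h_n$ gives the count.

**The pilot event.** On the event of Lemma 1, $\|u_i-\hat u_i\|_\infty\le L\varepsilon$. Hence $|r_{i,P}|\le L$ and $|\epsilon_*-\hat\epsilon_*|\le2L\varepsilon$. By Bernstein's inequality in the variables $\arccos x_r$, the oscillation of $W_i$ on a box is at most $2\pi d\|W_i\|_\infty/L\le\varepsilon/2$. The bias also oscillates by at most $\varepsilon/2$. So

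$$\bar u_i(\mathbf x):=\hat u_i(\mathbf x)+\varepsilon r_{i,P(\mathbf x)}\quad\text{satisfies}\quad\|\bar u_i-u_i\|_\infty\le\varepsilon .$$

**(a)** Take a minimizer $\mathbf x$ of $g$, $h_i=\lceil-r_{i,P(\mathbf x)}\rceil$, and a score $\tau\in[\epsilon_*+3\varepsilon,\epsilon_*+4\varepsilon]$. The tests with sign $-$ have nonpositive values. If a test satisfying (1) had $r_{i,P}>h$, then $\bar u_i(\mathbf x')-\bar u_i(\mathbf x)>\tau-\varepsilon\ge\epsilon_*+2\varepsilon$. This contradicts $g(\mathbf x)=\epsilon_*$.

**(b)** Let $\mathbf x'\in P$ be a deviation of agent $i$ from the certificate's profile $\mathbf x$, and put $h:=\lceil r_{i,P}\rceil-8$. The test $(i,P,+,h)$ has value above $6$, so it is not in the certificate and (1) fails. Since $r_{i,P}\le h+8$ and $-r_{i,P(\mathbf x)}\le h_i+6$, we get $\bar u_i(\mathbf x')-\bar u_i(\mathbf x)\le\tau+14\varepsilon$. Thus $g(\mathbf x)\le\tau+16\varepsilon$. ∎

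### A.3 Proof of Theorem 1

We show that one run has regret at most $20\varepsilon$ with probability at least $1-\delta$. If $q<L^{d+3}$, then $\log(2q/\delta)\le C\log L$. By Lemma 1, the pilot is then uniformly $\varepsilon$-accurate, which suffices. So assume $q\ge L^{d+3}$.

**Good events.** There are $M\le q^dL^{d+2}$ tests and $N\le(qL)^C$ certificates. For large $C_1$, both $2Me^{-L}$ and $Ne^{-L}$ are at most $\delta/10$. Generate all probe results in advance. Each is off by more than $1$ with probability at most $2e^{-L}$. Condition on a pilot satisfying Lemma 2 and on probe results that are all accurate to within $1$. Let $F^*$ be the certificate of Lemma 2(a).

Call a test *violated* if $v_b>2$, and put $\kappa:=L/\rho$. A certificate with more than $\kappa$ violated tests survives Step 2 with probability at most $e^{-L}$. Condition also on an outcome of Step 2 in which none survives. Every group then contains at most $\kappa$ violated tests.

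By the greedy rule, the group sizes are nonincreasing, and every certificate $F$ surviving Step 2 satisfies

$$\Big|F\cap\bigcup_{s'\ge s}I_{s'}\Big|\le|I_s|\qquad\text{for all }s. \tag{2}$$

Call a test *misjudged* if its estimate in Step 4 is off by more than $1$. The second fit is independent of everything conditioned on. For large $C_2$, Lemma 1 shows that each test is misjudged with probability at most $\eta:=1/(Lw)$.

**Correctness.** No probe rejects a test of $F^*$. By (2), $F^*$ has at most $w$ tests in groups of size at most $w$, and these are flagged only if misjudged. So $F^*$ is deleted with probability at most $w\eta=1/L\le\delta/10$. If it is not deleted and the probe limit is respected, Step 5 ends with a certificate of no larger score whose values are all at most $6$. By Lemma 2, the regret is at most $20\varepsilon$.

**Number of probes.** Before conditioning on its outcome, Step 2 uses $\rho M$ probes in expectation.

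A test probed in Step 4 is either misjudged or a violated member of a group larger than $w$. There are at most $M/w$ such groups, so this step uses at most $\eta M+\kappa M/w$ probes in expectation.

Suppose a pass of Step 5 fails at $b\in I_s$. Then $v_b>4$. Had $b$ been flagged, Step 4 would have rejected it, so $b$ is both violated and misjudged. By (2), the pass used at most $|I_s|$ probes. Each test ends at most one pass. The failed passes therefore use at most $\sum_s\kappa\eta|I_s|\le\kappa\eta M$ probes in expectation.

These expectations total at most $4\rho M\le4q^d/L^3$. By Markov's inequality, the probability that the good events hold and these probes exceed $q^d/(2L)$ is at most $8/L^2\le\delta/10$. Finally, $d_i\le d-1$ for every agent, so the successful pass uses at most

$$n+n(4L+1)(qL)^{d-1}\le q^{d-1}L^{d+1}\le q^d/(2L)$$

probes. All failure probabilities sum to less than $\delta$.

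**Doubling.** The values of $m$ over the completed runs sum to at most $T/4$, so all of these runs succeed with probability at least $1-\delta$. The first run contributes regret at most $8Bm_0$, and each output is reported at most $8m$ times. Since $m$ doubles,

$$\sum_m\sqrt{m\,(1+\log(T/m))}\le C\sqrt T. \tag{3}$$

With failure probability $\delta m/T$, we have $\log L\le C(\log\log q+\log(1/\delta)+\log(T/m))$. Summing the regrets gives the stated bound.

**The SE kernel.** Represent its features as $e^{\mathrm i\boldsymbol\xi\cdot\mathbf x}$ with $\boldsymbol\xi\sim\mathcal N(0,\ell^{-2}I)$. Taylor's theorem gives

$$E_q^2\le\sup_{\mathbf x}\frac{\mathbb E|\boldsymbol\xi\cdot\mathbf x|^{2q}}{(q!)^2}\le\frac{(2d/\ell^2)^q}{q!}.$$

For the stated $q$ and large $T$, this is at most $1/T$. ∎

### A.4 Proof of Lemma 3

We may assume that the searcher is deterministic, never rereads a bit, and reads all bits of its answer. It then makes at most $\alpha K+\Lambda\le2\alpha K$ reads.

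Let $\pi_j$ be the probability that a fair bit is zero given its signal $Y_j$. Once bit $j$ is read, replace $\pi_j$ by $1-\omega_j$. Let $U$ be the union of the clauses in $\mathcal B$. Define $\Pi_c:=\prod_{j\in c}\pi_j$ if $c\cap U=\varnothing$, and $\Pi_c:=0$ otherwise. A read is a *blind hit* if it reads a bit of $c^*$ while $c^*\cap U=\varnothing$ and $\Pi_{c^*}\le\Lambda^{-2}$.

**Success requires many blind hits.** At most $\Lambda\Delta$ other clauses meet $c^*$, and each is a hole with probability $2^{1-\Lambda}$. So $c^*\cap U=\varnothing$ with probability $1-o(1)$ as $\Lambda\to\infty$.

With probability $1-o(1)$, at least $\Lambda/3$ bits of $c^*$ have $Y_j\ge0$, and hence $\pi_j\le(1+\Lambda^{-1/2})^{-1}$ initially. Then, while fewer than $\Lambda/6$ bits of $c^*$ have been read,

$$\Pi_{c^*}\le(1+\Lambda^{-1/2})^{-\Lambda/6}\le\Lambda^{-2}.$$

Outside an event of probability $o(1)$, success therefore implies at least $\Lambda/6$ blind hits.

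**Change of measure.** Let $\mathbb P_c$ be the law given $c^*=c$. Let $\mathbb P_0$ be the law in which all bits are fair and $\mathcal B$ lists all holes. Fix a history with $c\cap U=\varnothing$ and $\Pi_c\le1/2$. Let $\mathbb Q$ be the product law with $\mathbb Q(\omega_j=0)=\pi_j$, and let $A$ be the event that the holes other than $c$ are exactly $\mathcal B$.

Up to a common factor, the likelihood of the history is $2^\Lambda\mathbb Q(A,\omega_c=0)$ under $\mathbb P_c$ and $\mathbb Q(A,\omega_c\ne0)$ under $\mathbb P_0$. Since $c$ avoids $U$, raising bits of $c$ from zero to one preserves $A$. Hence $\mathbb Q(A,\omega_c=0)(1-\Pi_c)\le\Pi_c\,\mathbb Q(A,\omega_c\ne0)$. The likelihood ratio is thus at most $2w_c$, where $w_c:=2^\Lambda\Pi_c$.

Evaluate $S_j:=\sum_{c\ni j}w_c\mathbb 1\{w_c\le\Delta\}$ just before bit $j$ is read, or at the end if it is never read. This is a stopping time, because the history determines the next read. Then

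$$\mathbb E[\text{number of blind hits}]\le\frac2N\sum_j\mathbb E_0\big[\mathbb 1\{j\text{ is read}\}\,S_j\big]. \tag{4}$$

**Second moment.** Under $\mathbb P_0$, the conditional law of $\omega$ given the history is $\mathbb Q$ conditioned on the holes being exactly $\mathcal B$. Raising a bit outside $U$ preserves this event. So an unread bit $j'\notin U$ is zero with conditional probability at most $\pi_{j'}$.

Reading $j'\in c$ multiplies $w_c$ by $\mathbb 1\{\omega_{j'}=0\}/\pi_{j'}$. Hence $w_c$ is a supermartingale. For distinct $c,c'\ni j$, so is $w_cw_{c'}$ until $j$ is read, because the two clauses share no other bit. Initially, the variables $2\pi_{j'}$ are independent, have mean $1$, and are at most $2$. Thus $\mathbb E_0w_c\le1$ and $\mathbb E_0w_cw_{c'}\le2$, and optional stopping gives $\mathbb E_0S_j^2\le\Delta^2+2\Delta^2$.

By Cauchy–Schwarz, (4) is at most

$$\frac2N\sqrt{2\alpha K}\sqrt{3K\Delta^2}\le4\sqrt{6\alpha}\,\Lambda .$$

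By Markov's inequality, the success probability is at most $24\sqrt{6\alpha}+o(1)<1/10$. ∎

### A.5 Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound, constants may depend on $d$ and $\ell$. Let agent 1 have the smallest dimension, and write $\mathbf x=(x,y)$, where $x$ is its strategy. Then $y$ has at least two coordinates, and we let $y_1$ belong to agent 2.

**Interpolation.** Let $q$ be large and odd. Let $\mathsf T_q$ be the Chebyshev polynomial of degree $q$. Its zeros $\zeta_l$ include $0$ and are at least $4/q^2$ apart. Fejér's polynomials

$$h_l(t):=(1-t\zeta_l)\left(\frac{\mathsf T_q(t)}{q(t-\zeta_l)}\right)^2$$

are nonnegative on $[-1,1]$, sum to one, and satisfy $h_l(\zeta_l)=1$ (Rivlin, 1990).

Call the tensor grid points of zeros *actions* in $x$-space and *sites* in $y$-space, and write $h_a(x)$ and $h_b(y)$ for the corresponding products of Fejér's polynomials. Let $a(x)$ and $b(y)$ be the nearest action and site. With $\chi(x):=\sum_r\mathsf T_q(x_r)^2$, and likewise $\chi(y)$, the separation of the zeros gives

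$$1-h_{a(x)}(x)\le q^3\chi(x),\qquad1-h_{b(y)}(y)\le q^3\chi(y). \tag{5}$$

**Bits and clauses.** Put $\Lambda:=\lfloor\log_2q^{d_1}\rfloor-3$. Consider the planar grid $\{1,\dots,n_1\}\times\{1,\dots,n_2\}$ with $(n_1,n_2):=(\Delta,\Lambda\Delta)$. Take the $2\Lambda^2\Delta$ lines $z_2=sz_1+e$ with integers $1\le s\le\Lambda$ and $-\Lambda\Delta<e\le\Lambda\Delta$. Every grid point lies on exactly $\Lambda$ of these lines, and every line contains at most $\Delta$ grid points.

A site is *active* if its first coordinate lies in $[-1/4,1/4]$, as a constant fraction of them do. Each active site gets one bit per line and one clause per grid point, the clause consisting of the lines through that point. Then $K=\Theta(q^d)$ and $K\Delta=2N\Lambda$, so Lemma 3 applies. Draw $c^*=(b^*,z^*)$, $\omega$, and $\mathcal B$ as in that lemma.

A site is *closed* if it is inactive or contains more than $\Delta$ members of $\mathcal B$. The expected number of members at $b^*$ is at most $\Lambda\Delta^22^{1-\Lambda}=\mathcal O(\Delta/\Lambda)$. So $b^*$ is closed with probability $o(1)$.

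**Local payoffs.** Call the actions with first coordinate $0$ *neutral*. Reserve three other actions $a_0,a_+,a_-$, where the first coordinate of $a_\pm$ has sign $\pm$. At each site $b$, assign the following functions $v_{a,b}(z)$ of $z\in\mathbb R^2$ to distinct further actions:

- For each line, $\omega_{b,s,e}-(z_2-sz_1-e)^2$, with the bit taken as zero at inactive sites.
- For $r=1,2$, the functions $100\Lambda(1-z_r)$ and $100\Lambda(z_r-n_r)$, and $100\Lambda(z_r-j)(j+1-z_r)$ for $1\le j<n_r$.
- If $b$ is closed, the constant $1$. Otherwise, $1-\|z-z'\|_2^2$ for each $(b,z')\in\mathcal B$.

These use at most $(1/4+o(1))q^{d_1}$ actions. Each line uses a fixed action, and neutral and unused actions get $v_{a,b}=0$. We have:

(i) If $b^*$ is not closed, then $v_{a,b^*}(z^*)\le0$ for all unreserved $a$.

(ii) If $v_{a,b}(z)\le3/4$ for all unreserved $a$, then $b=b^*$ and $z$ rounds to $z^*$.

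Claim (i) holds because $z^*$ is an integer point and $c^*$ is a hole outside $\mathcal B$. For (ii), the third family shows that $b$ is not closed. The second places $z$ within $1/(50\Lambda)$ of a grid point in each coordinate. The first then forces that point to be a hole, and the third excludes the holes in $\mathcal B$.

**A polynomial game.** Choose $A_1,A_2,A_3$, in this order, to be sufficiently large fixed powers of $q$, independent of $\omega$ and $\mathcal B$. Put $z(y):=A_1(\mathsf T_q(y_1),\mathsf T_q(y_2))$. For unreserved actions, set

$$v_a(y):=\sum_bh_b(y)\,v_{a,b}(z(y)),$$

and for the reserved ones, set

$$v_{a_0}(y):=A_1^2\chi(y)-(2\Lambda\Delta)^2,\qquad v_{a_\pm}(y):=A_2(\mp y_1-1/2).$$

If $v_{a_0}(y)\le1$, then $\|z(y)\|_2^2\le A_1^2\chi(y)\le(2\Lambda\Delta)^2+1$. All local payoffs at $z(y)$ are then bounded by a power of $q$ that does not depend on $A_1$. So (5) and the choice of $A_1$ give, for unreserved $a$,

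$$|v_a(y)-v_{a,b(y)}(z(y))|\le1/8\qquad\text{whenever }v_{a_0}(y)\le1. \tag{6}$$

Define

$$U_1(x,y):=\sum_ah_a(x)v_a(y)-A_3\chi(x),\qquad U_2(x,y):=A_3x_1y_1,$$

and $U_i:=0$ for $i>2$. By (5) and the choice of $A_3$, $U_1(x,y)\le v_{a(x)}(y)$, with equality when $x$ is an action. Hence agent 1's best response earns $\max_av_a(y)$.

*Every profile with gap at most $1/2$ reveals $c^*$.* Suppose that $a(x)$ is not neutral. Then $|x_1|\ge2/q^2$, and we may assume by symmetry that $x_1>0$. Agent 2 can gain $A_3x_1(1-y_1)$, which forces $y_1\ge3/4$. But then $v_{a_-}(y)\ge A_2/4$ exceeds every other $v_a(y)$ by at least $1$, while $a(x)\ne a_-$. This is a contradiction. So $a(x)$ is neutral, and $\max_av_a(y)\le1/2$. Now (6) and (ii) recover $c^*$ from $y$.

*If $b^*$ is not closed, some profile has gap at most $1/8$.* Take $x=0$. Starting from $y=b^*$, move $y_1$ and $y_2$ by $\mathcal O(\Lambda\Delta/A_1)$ so that $z(y)=z^*$. Then $b(y)=b^*$, and the three reserved actions have nonpositive payoffs. By (i) and (6), agent 1 can gain at most $1/8$. The other agents cannot gain.

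**Passing to the RKHS.** The $U_i$ have degree $\mathcal O(q)$ and supremum norm $q^{\mathcal O(1)}$. With $t:=\|\mathbf x\|_2^2/(2\ell^2)$, define

$$H(\mathbf x):=e^{-t}\sum_{j<q}\frac{t^j}{j!},\qquad\varepsilon^2:=\frac{\alpha\sigma^2K\log\Lambda}{T},\qquad u_i:=\varepsilon HU_i .$$

Since $0\le1-H\le t^q/q!$, we have $\|HU_i-U_i\|_\infty\le1/100$ for large $q$.

The function $e^tHU_i$ is a polynomial of degree $\mathcal O(q)$ bounded by $q^{\mathcal O(1)}$ on the cube. Expanding it in Chebyshev polynomials shows that its monomial coefficients are at most $e^{\mathcal O(q)}$ in absolute value. The power series of the SE kernel shows that $\|e^{-t}\mathbf x^{\mathbf j}\|\le\ell^{|\mathbf j|}\sqrt{\mathbf j!}$ for every multi-index $\mathbf j$. Hence $\|HU_i\|\le e^{Cq\log q}$.

Take $q\sim c\log T/\log\log T$ with $c$ small enough that this bound is at most $T^{1/4}$. Then $\|u_i\|\le B$ for large $T$. Unless $b^*$ is closed, a profile with regret at most $\varepsilon/4$ in the game $(u_i)$ has gap at most $1/8+1/4+4/100<1/2$ in the game $(U_i)$, and so reveals $c^*$.

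**Simulating the learner.** The utility $u_1$ is a function determined by $\mathcal B$ plus $\varepsilon\sum_j\omega_jf_j$. Here each $f_j$ is a distinct product $Hh_ah_b$, so $f_j\ge0$ and $\sum_jf_j\le1$. The other utilities are known.

Give bit $j$ a clock and a path $X_j(s):=\varepsilon\omega_js+\sigma\mathsf B_j(s)$, where the $\mathsf B_j$ are independent Brownian motions. To answer a sample at $\mathbf x$, advance each clock by $f_j(\mathbf x)$. Add up the path increments, the known part of $u_1$, and independent centered Gaussian noise of variance $\sigma^2(1-\sum_jf_j(\mathbf x))$. The answer has exactly the required conditional law.

Let $t_0:=\sigma^2\log\Lambda/\varepsilon^2$. Up to time $t_0$, the searcher can generate $X_j$ as a Brownian bridge ending at $\sigma\sqrt{t_0}\,Y_j$, without knowing $\omega_j$. It reads bit $j$ only when clock $j$ passes $t_0$. The clocks sum to at most $T$, so it reads at most $T/t_0=\alpha K$ bits.

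Suppose a learner has $R_T\le T\varepsilon/8$ with probability at least $1/2$ in every game. A uniformly chosen report then has regret at most $\varepsilon/4$ with probability at least $1/4$. The searcher thus finds $c^*$ with probability at least $1/4-o(1)$, contradicting Lemma 3. Therefore

$$R_T^*\ge T\varepsilon/8=\Omega\big(\sqrt{Tq^d\log\log q}\big)=\Omega\big(\sqrt{TD_T\log\log\log T}\big).\qquad∎$$

### A.6 Proof of Lemma 4

Let $S$ maximize the continuous function $\Phi(S):=\sum_{j\ge0}2^j\log\det(I+\mathbf K_S/s_j)$ over multisets of size $m$. Let $S':=S+\mathbf x$. For every $\mathbf z\in S'$, optimality gives $\Phi(S')-\Phi(S)\le\Phi(S')-\Phi(S'-\mathbf z)$, that is,

$$\sum_j2^j\log\big(1+\|\phi(\mathbf x)\|_{S,s_j}^2\big)\le-\sum_j2^j\log\big(1-\|\phi(\mathbf z)\|_{S',s_j}^2\big).$$

All these squared norms are at most $1/2$. Averaging over $\mathbf z$ gives

$$\sum_j2^j\|\phi(\mathbf x)\|_{S,s_j}^2\le\frac4m\sum_\lambda\sum_j\frac{2^j\lambda}{\lambda+s_j},$$

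where $\lambda$ ranges over the eigenvalues of $\mathbf K_{S'}$. The inner sum is at most $C\log(1+\lambda)$. For $\lambda\le2$, this follows from $\sum_j2^j/s_j<\infty$. For $\lambda>2$, the terms with $s_j\le\lambda^2$ sum to $\mathcal O(\log\lambda)$, and the others to at most $\sum_j2^j/\sqrt{s_j}$. The lemma follows since $\gamma_{m+1}\le\gamma_m+1$. ∎

### A.7 Proof of Proposition 1

**(a)** Use one piece. Let $\psi$ be the projection of $\phi$ onto the eigenvectors of $\sum_{\mathbf z\in S}\phi(\mathbf z)\otimes\phi(\mathbf z)$ with eigenvalue above $2$. There are at most $2\gamma_m$ of them. By Lemma 4, $\|\phi-\psi\|^2\le4\|\phi\|_{S,2}^2\le a^2$ and $\|\psi\|_{S,2}\le a/2$. A volume comparison gives nets of size at most $(1+r)^{2\gamma_m}\le r^p$.

**(b)** Take $\psi=\phi$ and pieces of size at most $\lceil|\mathcal X|/G\rceil$.

**(c)** Constants here depend only on $d$. The spectral measure is a mixture $\int\mathcal U_R\,\varpi(dR)$ of uniform distributions on centered balls of radius $R$. Let $q$ be the least integer with $q^d\ge4(1+\gamma_m)$, and put $G:=Cq^d$ for a large $C$. If $q^d>m$, then $a\ge1$ and $\psi=0$ works. So assume $q^d\le m$.

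Let $\lambda_{\min}$ be the least eigenvalue of the kernel matrix on $\{0,1/q,\dots,(q-1)/q\}^d$. Sampling this grid repeatedly gives $\gamma_m\ge\frac12q^d\log(1+\lfloor m/q^d\rfloor\lambda_{\min})$. Hence $\lambda_{\min}\le2q^d/m$.

We next bound $\lambda_{\min}$ from below by the Fourier method (cf. Wendland, 2004, Ch. 12). For a polynomial $f$ of degree less than $q$ with coefficient vector $\mathbf c$, and any $t>0$,

$$\frac1{2t}\int_{-t}^t|f(e^{\mathrm i\theta})|^2d\theta\ge\frac12\min(1,t/35)^{2q}\,\|\mathbf c\|_2^2. \tag{7}$$

For $t\ge\pi$, this follows from Parseval's identity. For $t<\pi$, interpolate at the angles $\theta_0+lt/q$ with $0\le l<q$. On the unit circle, the $l$-th Lagrange polynomial is bounded by $(\pi q/t)^{q-1}/(l!(q-1-l)!)\le(2\pi e/t)^q$. So

$$\|\mathbf c\|_2^2\le\max_\theta|f(e^{\mathrm i\theta})|^2\le q(2\pi e/t)^{2q}\sum_l|f(e^{\mathrm i(\theta_0+lt/q)})|^2 .$$

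Averaging over $\theta_0\in[0,t/q]$ and using $2q^2\le4^q$ proves (7).

The measure $\mathcal U_R$ dominates a constant multiple of the uniform distribution on $[-R/\sqrt d,R/\sqrt d]^d$. Tensorizing (7) with $t=R/(q\sqrt d)$ gives

$$\lambda_{\min}\ge c\int\min\Big(1,\frac R{35q\sqrt d}\Big)^{2dq}\varpi(dR).$$

Represent $\phi(\mathbf x)$ by $e^{\mathrm i\boldsymbol\xi\cdot\mathbf x}$ in $L^2(\mathcal U_R(d\boldsymbol\xi)\varpi(dR))$, viewed as a real Hilbert space. Put $Q:=100dq$ and $R_0:=Q/(e\sqrt d)\ge35q\sqrt d$. Replace the exponential by its Taylor polynomial of degree $Q-1$ when $R\le R_0$, and by zero otherwise. Projecting onto the closed span of the features gives an $\mathcal H$-valued polynomial $\psi$ with

$$\|\psi(\mathbf x)-\phi(\mathbf x)\|^2\le\int\min(1,R/R_0)^{2Q}\,\varpi(dR)\le\lambda_{\min}/c\le a^2 .$$

Finally, write $x_r=\cos\theta_r$ and split $[0,\pi]^d$ into $Q^d\le G$ equal cubes. We have $\|\psi\|_{S,2}\le2a$. Bernstein's inequality, applied to each linear functional, gives $\|\partial_{\theta_r}\psi\|_{S,2}\le2aQ$. So each piece has an $(a/r)$-net of size at most $\lceil2\pi dr\rceil^d\le r^{C_d}$. ∎

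### A.8 Proof of Theorem 3

It suffices to show that one run estimates all utilities uniformly to within $3\varepsilon$ with probability at least $1-\delta$. Its output then has pure regret at most $13\varepsilon$ or mixed regret at most $6\varepsilon$, and (3) finishes the proof.

The case $G\ge m$ is immediate, since $\|u_i\|_\infty\le B\le Ba$. So assume $G<m$. The design $S^+$ of Step 2 has at most $2m+J\le3m$ points. Fix an agent with utility $u$.

**Bias.** Given $S^+$, the residual of the noiseless posterior mean is $e_j:=s_jV_{S^+,s_j}^{-1}u$. It satisfies $\|e_j\|\le B$ and $|\langle e_j,v\rangle|\le B\sqrt{s_j}\,\|v\|_{S,s_j}$. Write $\mathbf z=\mathbf z_j(\mathbf x)$. The bias of $\mu_j(\mathbf x)$ is, up to sign,

$$\langle u,\phi(\mathbf x)-\psi(\mathbf x)\rangle+\langle e_j,\psi(\mathbf x)-\psi(\mathbf z)\rangle+\langle e_j,\psi(\mathbf z)-\phi(\mathbf z)\rangle+e_j(\mathbf z),$$

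so its magnitude is at most $3Ba+|e_j(\mathbf z)|$. Call level $j$ *rough* on $P$ if this magnitude exceeds $5Ba$ somewhere on $P$. By Lemma 4, level $0$ is never rough. Hence every $\tilde\mu_j$ has bias at most $10Ba$.

For $j\ge1$, draw one more point $\mathbf z$ from the level-$j$ distribution of Step 2, and let $e_j^+$ be the residual for the design $S^++\mathbf z$. The rank-one update formula gives $|e_j(\mathbf z)|\le2|e_j^+(\mathbf z)|$. Evaluating the ridge regression objective at $u$ shows that the squares of $e_j^+$ over its design sum to at most $s_jB^2$. By exchangeability within the level-$j$ points,

$$\mathbb E\,e_j(\mathbf z)^2\le4s_jB^22^j/m .$$

A rough piece contains a net point with $|e_j|>2Ba$, and each net point is drawn with probability at least $1/(Gs_j^p)$. Therefore

$$\mathbb E[\text{number of pieces on which level }j\text{ is rough}]\le2^js_j^{p+1}\le s_j^{3p}. \tag{8}$$

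**Noise.** Generate all potential samples of Step 4 in advance, and condition on $S^+$. The noise of $\langle\hat\theta_j,v\rangle$ has standard deviation at most $\sigma\|v\|_{S,s_j}$. So at each point of $Z_j(P)$, the noises of $\mu_j$ and $\bar y$ have standard deviation at most $2\sigma a2^{-j/2}$.

For $l\ge j$, there are at most $s_l^{3p}$ pairs $(\mathbf z_l(\mathbf x),\mathbf z_{l+1}(\mathbf x))$ with $\mathbf x\in P$. Across each pair, the noise increments of $\mu_0$ and $\mu_j$ have standard deviation at most $2\sigma a/s_l$. A centered Gaussian exceeds $3\sqrt{\iota2^l}$ standard deviations in magnitude with probability at most $s_l^{-4\iota}$.

Take a union bound and sum the increments along the chain $\mathbf z_l(\mathbf x)$, whose images converge to $\psi(\mathbf x)$. Since $\sum_l2^{l/2}/s_l<\infty$, the noises of $\mu_j$ and $\tilde\mu_j$ are both at most $C_3\sigma a\sqrt\iota$ throughout $P$, except with probability $s_j^{-2\iota}$. In that case, call level $j$ *clean* on $P$. At a clean level, $\tilde\mu_j$ is $\varepsilon$-accurate on $P$, and so is $\mu_j$ unless the level is rough.

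**Accuracy.** For each agent and piece, let $j_*\le J$ be the largest level that is not rough. Let $\mathcal E$ be the event that the levels $j_*,\dots,J$ are clean for every agent and piece. If $j_*=j<J$, then level $j+1$ is rough. So by (8),

$$\mathbb P(\mathcal E^c)\le nGs_J^{-2\iota}+n\sum_{j<J}s_{j+1}^{3p}\sum_{l\ge j}s_l^{-2\iota}\le5n2^{-\iota}.$$

On $\mathcal E$, the estimate $\tilde\mu_J$ is $\varepsilon$-accurate. Suppose instead that the algorithm uses $\mu_J$. If its refinement started at a level at least $j_*$, it stopped at a clean level $j$ with $\sup_P|\tilde\mu_j-\mu_J|\le2\varepsilon$. Otherwise, $\sup_P|\mu_{j_*}-\mu_J|\le2\varepsilon$. In both cases, $\mu_J$ is $3\varepsilon$-accurate on $P$.

**Cost.** If $J=0$, Step 4 takes no samples. Otherwise, $G>s_J^{\iota/2}$. Refining one piece at level $j$ takes at most $s_j^{2p}m/G$ samples. By (8), the agent–piece pairs with some rough level cost, in expectation, at most

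$$2ns_J^{3p}\cdot2s_J^{2p}\,m/G\le4n2^{-\iota/4}m .$$

For any other pair, on $\mathcal E$, a refinement at level $j$ requires level $j$ or $j-1$ to be unclean. The expected cost of these pairs on $\mathcal E$ is at most $nm\sum_js_j^{-2\iota}\cdot2s_j^{4p}\le4n2^{-\iota}m$. By Markov's inequality, the total probability of an inaccurate or aborted run is at most $13n2^{-\iota/4}\le\delta$. ∎

### A.9 Proof of Theorem 4

The upper bound follows from Theorem 3, Proposition 1(c), and the order of $\gamma_T$. For the lower bound, we embed the bump construction of Scarlett et al. (2017) in a game.

Let $x_1$ and $y_1$ be coordinates of agents 1 and 2. The compact sets

$$\{|x_1|=1,\ x_1y_1\le0\}\qquad\text{and}\qquad\{|y_1|=1,\ x_1y_1\ge0\}$$

in $\mathcal X$ are disjoint. Agent 1 can always deviate into the first, and agent 2 into the second. Choose smooth $[0,1]$-valued functions $b_1,b_2$ that equal $1$ on the respective sets, with compact supports disjoint from each other and from $[-1/2,1/2]^d$.

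Split this inner cube into $M=h^{-d}$ cubes of side $h$. Let $f_l$ be a rescaled copy of a fixed smooth nonnegative bump of height $1$, supported inside the $l$-th cube. In game $l$, set $u_i:=\varepsilon(b_i+f_l)$ for $i=1,2$, and $u_i:=0$ otherwise. The Matérn RKHS norm is equivalent to the Sobolev norm of order $\nu+d/2$ (Wendland, 2004, Ch. 10). So $\|u_i\|\le B$ for $\varepsilon:=cBh^\nu$ with a small constant $c$.

Both agents' best responses always earn $\varepsilon$, and $\min(b_1,b_2)=0$. Hence $g=\varepsilon(1-f_l)$ and $\epsilon_*=0$.

Compare with the game without a bump. For any learner, the Kullback–Leibler divergence from that game to game $l$, averaged over $l$, is at most $T\varepsilon^2/(\sigma^2M)$. By Pinsker's inequality, the probability in game $l$ that a uniformly chosen report lies in cube $l$, averaged over $l$, is at most

$$\frac1M+\sqrt{\frac{T\varepsilon^2}{2\sigma^2M}} .$$

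This is less than $1/4$ when $1/h=\lceil CT^{1/(2\nu+d)}\rceil$ for a large $C$. A learner with $\mathbb P(R_T\le T\varepsilon/2)\ge1/2$ in every game would make it at least $1/4$. Therefore $R_T^*\ge T\varepsilon/2=\Omega(T^{(\nu+d)/(2\nu+d)})$. ∎
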